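# A CRITERION FOR THE AVERAGE-CASE W[1]-HARDNESS OF COUNTING IN DENSE RANDOM GRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A general method is presented for proving that a counting problem is hard on the random graph $G_{n,p}$, with $p\in(0,1)$ a fixed rational. The only assumption is a worst-case one: the randomised, nonuniform form of FPT $\neq$ W[1]. Under it, no polynomial time algorithm succeeds, with probability bounded away from zero, in computing the number of Hamilton cycles, the number of $r$-factors for fixed $r$, the monomer-dimer partition function, or the number of copies of any prescribed spanning tree of bounded degree. These problems remain hard when a relative error $n^{-\omega(1)}$ is allowed. Computing the Tutte polynomial exactly is hard in the same sense.

All these results follow from one criterion, which involves only the probabilities that a random structure of the kind being counted contains given edges. The proof hides an arbitrary instance of the clique problem in a high-order finite difference of the count.

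**Key words.** counting problems, average-case complexity, random graphs, Hamilton cycles, monomer-dimer systems, Tutte polynomial, cumulants

**AMS(MOS) subject classifications.** 05C30, 05C80, 68Q17, 68Q27

## 1. Summary.

Let $G_{n,p}$ be the random graph on $n$ vertices in which each edge appears independently with probability $p$, and let $Z(G)$ count the subgraphs of $G$ of some given kind, such as matchings or Hamilton cycles. Since the work of Valiant [21], many such functions have been known to be #P-complete. This is the usual reason for settling for approximation. Jerrum and Sinclair [17] gave fully-polynomial randomised approximation schemes for the monomer-dimer partition function, with weights in unary, and for the permanent of almost every 0-1 matrix. The latter result was extended to all nonnegative matrices in [18]. Such a scheme achieves relative error $n^{-K}$ in time $n^{O(K)}$.

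For random inputs this reasoning has a gap, because #P-completeness concerns only the worst case. A Hamilton cycle is hard to find in general but easy to find in $G_{n,1/2}$, and one might hope that counting becomes easy too. Failing that, the counts are strongly concentrated [16], so one might hope to obtain many more digits than an approximation scheme provides. We give evidence against both hop—es.

The standard route to average-case hardness is interpolation along a random line. It was introduced for the permanent over large fields by Lipton [19], strengthened in [6], [12], and adapted to Gaussian inputs in [1], [15]. It needs each input entry to take more values than the degree of the polynomial, whereas an edge takes only two. (The statement about 0-1 matrices in [12] concerns guessing the answer on worst-case inputs.) The closest earlier results are those of Boix-Adserà, Brennan, and Bresler [3] and of Dalirrooyfard, Lincoln, and Vassilevska Williams [10]. They treat subgraphs of *fixed* size in $G_{n,p}$, for algorithms with small error probability. Their overhead is exponential in the number of edges of the subgraph, which rules out spanning structures.

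Our assumption is the following form of FPT $\neq$ W[1] (see [11]).

*Clique hypothesis.* There is no exponent $b$ such that, for every fixed $k$, some bounded-error randomised algorithm detects $k$-cliques in $\nu$-vertex graphs in time $O(\nu^b)$.

Fix a rational $p\in(0,1)$. Call $Z$ *hard on average* if for every $b$ there is a $K$ with the following property: no randomised algorithm running in time $O(n^b)$ estimates $Z(G_{n,p})$ to relative error $n^{-K}$ with probability bounded away from zero as $n\to\infty$. In particular, no polynomial time algorithm computes $Z$ exactly on even one per cent of the inputs of every large size. Under the clique hypothesis, we prove that the following are hard on average:

(i) the number of copies of $T_n$, for *any* sequence of $n$-vertex forests $T_n$ of bounded degree without isolated vertices;

(ii) the number of Hamilton cycles;

(iii) the number of $r$-factors, for any fixed $r\ge1$;

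(iv) the monomer-dimer partition function, at any fixed positive edge weight;

(v) the number of forests with $\lfloor\eta n\rfloor$ edges, for any fixed $0<\eta<\frac12$.

Item (i) includes perfect matchings, Hamilton paths, tree factors, and every spanning tree of bounded degree. By contrast, the total number of spanning trees is a determinant, and we shall see where the proof stops for it. Item (iv), and a bipartite version of the argument, show that the schemes of [17] deliver all the digits that polynomial time allows, namely $O(\log n)$ of them, even on dense random inputs.

The method turns concentration to advantage. A sparse worst-case graph can be planted in $G_{n,p}$ without being detectable. We colour its edges and take the finite difference of $Z$ with respect to all the colours. This difference detects a clique, but is contaminated by the random edges. Concentration implies that each vertex at which those edges interfere costs a factor of about $n^{-1/2}$. A redundant encoding forces them to interfere at many vertices before they can imitate a clique. The reduction makes a constant number of queries, and these form a box, so all the answers are accurate with constant probability even when most answers are wrong.

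Section 2 states the criterion and applies it to a simple example. The criterion is proved in § 3, and § 4 contains the remaining applications. Section 5 discusses limitations and open problems.

## 2. Spread problems and their cumulants.

Throughout, $n$ runs through the large multiples of a fixed integer. Graphs are identified with their edge sets, so $|F|$ is the number of edges of $F$. The falling factorial satisfies $(n)_t\ge(n/\mathrm e)^t$ for $t\le n$.

A *counting problem* assigns to the subgraphs $X$ of $K_n$ nonnegative weights $w(X)$, invariant under isomorphism and not all zero. It asks for
$$Z(G)=\sum_{X\subseteq G}w(X).$$
Put $\mu=\mathbb E Z(G_{n,p})$, and let $\mathbf X$ take the value $X$ with probability $w(X)p^{|X|}/\mu$. Define
$$\rho_n(F)=n^{|F|}\Pr(F\subseteq\mathbf X).$$
This depends only on the isomorphism type of $F$. Write $B_e=p^{-1}\mathbf 1[e\in G]-1$ and $B^F=\prod_{e\in F}B_e$. Expanding $\mathbf 1[X\subseteq G]=\prod_{e\in X}p(1+B_e)$ gives
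$$\frac{Z(G)}{\mu}=\sum_{F\subseteq K_n}\rho_n(F)\,n^{-|F|}B^F. \tag{1}$$
For $G=G_{n,p}$ the variables $B^F$ are orthogonal, and $\mathbb E(B^F)^2=\theta^{|F|}$ where $\theta=(1-p)/p$. Decompositions of this kind were used by Janson [16] to prove limit laws.

Following [14], call the problem *spread* if there is a constant $C\ge1$ with $\rho_n(F)\le C^{|F|}$ for all $n$ and $F$. A *profile* of a spread problem is a pointwise limit $\rho$ of the functions $\rho_n$ along some subsequence.

Let $P$ be a graph, whose vertices we call *nodes*, and let $E_a$ be the set of edges at node $a$. A *splitting* $\pi$ consists of a partition $\pi_a$ of $E_a$ for each $a$. The graph $P_\pi$ is obtained by replacing $a$ with one vertex for each block of $\pi_a$. The *cumulant* of $P$ is
$$\kappa_\rho(P)=\sum_\pi\tau(\pi)\rho(P_\pi),\qquad \tau(\pi)=\prod_a(-1)^{|\pi_a|-1}(|\pi_a|-1)!. \tag{2}$$

A *$k$-pattern* is obtained from a connected graph $P_0$ with a $K_{k^2}$ minor by subdividing every edge at least once, and then attaching any number of pendant edges to the subdividing nodes. A spread problem is *rich* if, for every profile $\rho$ and every $k\ge2$, some $k$-pattern has nonzero cumulant.

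**THEOREM 2.1.** *Under the clique hypothesis, every spread and rich counting problem is hard on average.*

The proof is given in § 3. Cumulants are computed from the classical identity
$$\log\Big(1+\sum_{d\ge1}\frac{\alpha_dy^d}{d!}\Big)=\sum_{d\ge1}\frac{c_dy^d}{d!},\qquad c_d=\sum_{\pi}(-1)^{|\pi|-1}(|\pi|-1)!\prod_{A\in\pi}\alpha_{|A|}, \tag{3}$$
in which $\pi$ runs over the partitions of a $d$-set. The next lemma is immediate from (2) and (3).

**LEMMA 2.2.** *If $\rho(F)=\prod_{v}\alpha_{\deg v}$ for all $F$, then $\kappa_\rho(P)=\prod_a c_{\deg a}$.* □

As an example, consider the monomer-dimer partition function $Z(G)=\sum_M\lambda^{|M|}$, where $M$ runs over the matchings of $G$.

**PROPOSITION 2.3.** *For fixed $\lambda>0$, the monomer-dimer partition function is spread and rich.*

*Proof.* We have $\rho_n(F)=0$ unless $F$ is a matching. For a matching with $t$ edges, symmetry gives
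$$\rho_n(F)=\frac{(2n)^t\,\mathbb E(|\mathbf X|)_t}{(n)_{2t}}\le \mathrm e^{2t}.$$
The ratio of $\Pr(|\mathbf X|=i+1)$ to $\Pr(|\mathbf X|=i)$ is $\lambda p\binom{n-2i}{2}/(i+1)$. For large $n$ this exceeds $2$ whenever $n-2i\ge n^{2/3}$. Hence $|\mathbf X|/n\to\frac12$ in probability, and $\rho_n(F)\to1$. Lemma 2.2 applies with $\alpha_1=1$ and all other $\alpha_d$ zero. Thus $c_d=(-1)^{d-1}(d-1)!$, and every cumulant is nonzero. □

*Remark.* Formula (2) is the change from subgraph counts to homomorphism counts. Curticapean, Dell, and Marx [8] showed that the latter basis governs the worst-case complexity of counting small subgraphs. The new issue here is that the expansion (1) has unbounded degree, and almost all of its variables are outside our control. □

## 3. Hiding a clique problem in a random graph.

Fix a spread and rich problem and an integer $k\ge2$. In this section a *clique* is a $k$-clique. Implied constants may depend on the problem, on $p$, and on $k$.

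**THEOREM 3.1.** *There is a $K$ with the following property. Suppose an algorithm $\mathcal A$ estimates $Z(G_{n,p})$ to relative error $n^{-K}$ with probability at least $\gamma>0$, for all large $n$. Then there are a constant $c>0$ and a procedure that behaves as follows. Given a large $\nu$ and a $k$-partite graph $J$ with at most $\nu$ vertices and exactly $N$ cliques, where $1\le N\le\nu$, it estimates $N$ within a factor $(\log\nu)^{4}$ with probability at least $c$. It calls $\mathcal A$ a constant number of times, on graphs with $O(\nu^{416})$ vertices. Its other work is polynomial in the lengths of the queries and answers, with exponent independent of $k$.*

We first deduce the criterion.

*Proof of Theorem* 2.1. Suppose that for some $b$ and every $K$ there is such an algorithm running in time $O(n^b)$. Fix $k$. It suffices to find a clique, when there is one, in a $k$-partite graph with parts of size $\nu_0$.

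We begin by isolating a clique, in the manner of [22]. For each part in turn, choose $h$ uniformly from $\{1,\dots,\lceil\log_2\nu_0\rceil+1\}$ and retain each vertex of the part with probability $2^{-h}$. Suppose that $y\ge1$ vertices of this part currently lie in cliques. If $2^{h-1}\le y<2^h$, exactly one of them is retained with probability at least $\frac18$. So with probability $\nu_0^{-o(1)}$ exactly one clique remains at the end.

Let $M\ge\max\{2,c^{-k}\}$ be a constant integer. Divide one part into nearly equal groups numbered $0,\dots,M-1$, and temporarily replace each vertex in group $i$ by $\lceil\nu_0^{i/M}\rceil$ twins. The resulting graph has $\lceil\nu_0^{i/M}\rceil$ cliques, where $i$ is the group that meets the unique clique. Theorem 3.1, with $\nu=k\nu_0^2$, identifies $i$ with probability at least $c$. Discard the other groups and repeat.

After at most $k(\log_M\nu_0+1)$ rounds every part is a single vertex. All the rounds succeed with probability at least $c^k/\nu_0$. The result can be checked, so $\nu_0^2$ independent trials give a bounded-error algorithm. Its exponent depends only on $b$, contradicting the clique hypothesis. □

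We now describe the procedure of Theorem 3.1. Put $m=\nu^4$ and $Q=m^{13}$, and let $n$ be the least admissible integer with $n\ge Q^8$.

*The pattern.* There are a finite set $\mathcal P$ of $k$-patterns and a $\delta>0$ such that, for every large $n$, some $P\in\mathcal P$ satisfies
$$|\kappa_{\rho_n}(P)|\ge\delta. \tag{4}$$
Otherwise a diagonal subsequence would give a profile whose cumulants vanish on all $k$-patterns. The procedure guesses $P\in\mathcal P$. At the cost of a constant factor in the success probability, we may assume (4). Take $K=1+\max_{P\in\mathcal P}|P|$. Write $j=|P|$, and call the edges of $P$ *colours*.

*Values.* Let $J^*$ be the disjoint union of $\nu$ copies of $J$, with parts $U_1,\dots,U_k$. Partition the nodes of $P_0$ into connected, pairwise adjacent sets $S_{i,h}$, for $1\le i,h\le k$. Each node of $P$ has a set of *values*, as follows.

- The values of a node in $S_{i,h}$ are the vertices of $U_i$.
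- Consider an edge of $P_0$ joining $S_{i,h}$ to $S_{i',h'}$, and a node that subdivides it or is pendant from a subdividing node. Its values are the vertices of $U_i$ if $i=i'$, and the edges of $J^*$ between $U_i$ and $U_{i'}$ otherwise.

We regard a value as a set of one or two vertices. Values at adjacent nodes are *compatible* if one contains the other. The nodes whose values meet $U_i$ form a connected set $W_i$, and compatible values at adjacent nodes of $W_i$ contain the same vertex of $U_i$. Hence the choices of values that are compatible across every colour correspond bijectively to the cliques of $J^*$.

*The planted graph.* For each node $a$, define the group
$$\Gamma_a=\Big\{g\in\{\pm1\}^{E_a}:\prod_{f\in E_a}g_f=1\Big\}.$$
For nonempty $A\subseteq E_a$, the character $\chi_A(g)=\prod_{f\in A}g_f$ is trivial on $\Gamma_a$ if and only if $A=E_a$.

The graph $H$ has a vertex $(a,u,g)$ for each node $a$, value $u$ of $a$, and *label* $g\in\Gamma_a$. The vertices with given $a$ and $u$ form a *cell*. For each colour $f=aa'$ and each compatible pair $u,u'$, join every $(a,u,g)$ to every $(a',u',g')$ by an edge of colour $f$ and *sign* $g_fg'_f$. Each edge of $H$ belongs to one of the $\nu$ copies of $J$.

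For large $\nu$, the graph $H$ has at most $m$ vertices and at most $m$ edges, and $J^*$ has at most $m$ cliques. Every colour has an end whose value determines the compatible value at the other end. So $H$ has an orientation with out-degrees $O(1)$.

*The queries.* Place $V(H)$ among the $n$ vertices by a uniformly random injection. Each pair of vertices that is not an edge of $H$ is a *background pair*, and is made an edge independently with probability $p$.

A *state* of colour $f$ is a vector $\sigma_f\in\{\pm1\}^\nu$. Given states $\sigma=(\sigma_f)$, include an edge of $H$ of colour $f$ in copy $\ell$ exactly when its sign is $\sigma_f(\ell)$. Together with the background this defines a graph $G(\sigma)$.

Choose two independent uniform states $\sigma_f^0,\sigma_f^1$ for each colour. For $s\in\{0,1\}^j$ let $\sigma^s=(\sigma_f^{s_f})_f$, and put
$$\Delta=\sum_{s}(-1)^{|s|}Z(G(\sigma^s)),\qquad L=\sum_{\ell=1}^{\nu}\prod_f\frac{\sigma_f^0(\ell)-\sigma_f^1(\ell)}2.$$
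The procedure runs $\mathcal A$ on the $2^j$ graphs $G(\sigma^s)$, using the same coin tosses each time, and forms the corresponding estimate $\tilde\Delta$ of $\Delta$. It also runs $\mathcal A$ independently on a fresh $G_{n,p}$, obtaining $\tilde Z$. Its output is
$$\tilde N=\left|\frac{n^j\tilde\Delta}{L\tilde Z}\right|,$$
or an arbitrary number if the denominator vanishes.

The analysis rests on three lemmas, whose proofs are postponed.

**LEMMA 3.2.** *For each fixed $\sigma$, the total variation distance between $G(\sigma)$ and $G_{n,p}$ is $O(m/\sqrt n)$.*

For a graph $F'$ define $\psi_n(F')=\sum_\pi\tau(\pi)\rho_n(P_\pi\sqcup F')$. Let
$$Y=\sum_{F'}\psi_n(F')\,n^{-|F'|}B^{F'},$$
where $F'$ runs over the graphs on the vertices outside $H$. Put $\beta=p^{-j}\prod_a|\Gamma_a|$.

**LEMMA 3.3.** *For every placement and every choice of states, the expectation over the background satisfies*
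$$\mathbb E\big(n^j\Delta/\mu-\beta NLY\big)^2=O(Q^7/n).$$

**LEMMA 3.4.** *With probability tending to one, both $|Y|$ and $Z(G_{n,p})/\mu$ lie between $1/\log n$ and $\log n$.*

*Proof of Theorem* 3.1. Let $I(\sigma)$ be the indicator of the event that $\mathcal A$ is accurate on $G(\sigma)$ and $Z(G(\sigma))\le\sqrt n\,\mu$. By Lemma 3.2 and Markov's inequality, $\mathbb E I\ge\gamma/2$ for large $n$.

Fix the placement, the background, and the coin tosses. Applying the Cauchy–Schwarz inequality once for each colour gives the box inequality (cf. [2])
$$\mathbb E_{\sigma^0,\sigma^1}\prod_sI(\sigma^s)\ge\big(\mathbb E_\sigma I(\sigma)\big)^{2^j}.$$
Now average over the remaining randomness. By convexity, all $2^j$ indicators equal one with probability at least $(\gamma/2)^{2^j}$. In that event,
$$n^j|\tilde\Delta-\Delta|/\mu\le2^jn^{-1/2}.$$
Independently, $\tilde Z$ is accurate with probability at least $\gamma$.

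The integer $L$ is a sum of $\nu$ independent symmetric variables with values in $\{0,\pm1\}$, each nonzero with probability $2^{-j}$. Hence $\Pr(L=0)\to0$. By Lemma 3.3,
$$|n^j\Delta/\mu-\beta NLY|\le Q^{-1/4}$$
with probability tending to one.

Thus, with probability bounded away from zero, all these events hold together with those of Lemma 3.4. Then $|\beta NLY|\ge1/\log n$ dominates both error terms, and $\tilde N/N$ lies between $(\log n)^{-3}$ and $(\log n)^3$. □

It remains to prove the lemmas. We start with the main one.

*Proof of Lemma* 3.3. In (1), separate each edge set into a part $F\subseteq H$ and a set $F'$ of background pairs. Let $F_f$ consist of the edges of $F$ of colour $f$. The alternating sum over $s$ replaces $B^F$ by
$$\omega(F)=\prod_f\big(B^{F_f}(\sigma_f^0)-B^{F_f}(\sigma_f^1)\big).$$
This vanishes unless $F$ contains every colour, and $|\omega(F)|\le2^jp^{-|F|}$. If $F_f$ is a single edge $e$, lying in copy $\ell$, then its factor is
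$$\operatorname{sign}(e)\,\big(\sigma_f^0(\ell)-\sigma_f^1(\ell)\big)/2p. \tag{5}$$
We therefore have
$$\frac{n^j\Delta}{\mu}=\sum_{F'}n^{-|F'|}B^{F'}\sum_{x\ge0}n^{-x}R_x(F'),\qquad R_x(F')=\sum_{\substack{F\subseteq H\\|F|=j+x}}\omega(F)\rho_n(F\cup F'). \tag{6}$$

**CLAIM.** *Suppose $F'$ has $t$ edges and covers $r$ vertices of $H$. For large $\nu$,*
$$|R_x(F')|\le C^tQ^{1+x+r}.$$
*If $r=0$, then $R_0(F')=\beta NL\,\psi_n(F')$.*

Assume the claim. The terms of (6) with $x=r=0$ sum to $\beta NLY$, and we bound the others by orthogonality.

When $r=0$, the sum over $x\ge1$ is at most $2C^tQ^2/n$ in absolute value. There are at most $n^{2t}/t!$ sets $F'$ of size $t$. These terms therefore contribute $O(Q^4/n^2)$ to the second moment.

When $r>0$, suppose that $t_1\ge1$ edges of $F'$ meet $V(H)$ and $t_0$ do not. Then $r\le2t_1$, so the sum over $x$ is at most $2C^tQ^{1+2t_1}$ in absolute value. At most $mn$ pairs meet $V(H)$. The contribution of these terms is thus at most
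$$4Q^2\sum_{t_0\ge0}\frac{(\theta C^2)^{t_0}}{t_0!}\sum_{t_1\ge1}\frac{(\theta C^2mQ^4/n)^{t_1}}{t_1!}=O(Q^7/n),$$
as required.

We turn to the claim. If $x\ge j$, the crude bound $C^t(2Cm/p)^{2x}$ suffices. So assume $x<j$. Each term of $R_x(F')$ is now $O(C^t)$, and we consider only sets $F$ that contain every colour.

Call a cell *marked* if it contains an endpoint of an edge of $F'$, or of an edge of $F$ whose colour is repeated in $F$. At most $2x$ edges of $F$ have repeated colours. So at most $v=r+4x$ cells are marked. Call $F$ *balanced* if every unmarked cell that it touches is touched by all the colours at the node of that cell.

*The unbalanced sets cancel.* Given an unbalanced $F$, take the first offending cell in some fixed order. Let $a$ be its node, and let $A$ be the nonempty proper subset of $E_a$ whose colours touch it. Take the first $g\in\Gamma_a$ with $\chi_A(g)=-1$, and multiply all the labels in the cell by $g$.

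This permutation of the vertices preserves $H$ and its colours, and it fixes $F'$. So it leaves $\rho_n(F\cup F')$ unchanged. The colours in $A$ are unrepeated, so by (5) it negates $\omega(F)$. It changes neither the marks nor the colours touching any cell, so it defines an involution on the unbalanced sets.

*There are few balanced sets.* Call a node *dirty* if it has a marked cell, and *clean* otherwise. A balanced $F$ touches at most one unmarked cell at each node, because such a cell meets the unique edge of every colour there. Consequently $F$ touches at most $2v$ cells at dirty nodes. There are $O(m^{2v})$ choices for the dirty nodes and these cells.

At a clean node $F$ touches exactly one cell, and so gives that node a value. We count the possibilities for these values by considering each $W_i$.

Suppose first that $W_i$ contains a dirty node. From any clean node of $W_i$, follow a path within $W_i$ as far as the first dirty node. The edges of $F$ with the colours of this path carry the same vertex of $U_i$ throughout. So that vertex occurs in one of the cells already chosen, which leaves $O(1)$ possibilities for it.

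Suppose instead that $W_i$ is entirely clean. Then all its values contain one vertex $u_i\in U_i$. It remains to count the possible tuples of these vertices $u_i$.

*Case* i. *$v\ge k$.* There are at most $m^k\le m^v$ tuples.

*Case* ii. *$v<k$.* For each $h$, consider the set $S_{1,h}\cup\dots\cup S_{k,h}$ together with the nodes subdividing the edges inside it. These $k$ sets are disjoint, so one of them is entirely clean. Its values specify a clique of $J^*$, and this clique contains every $u_i$. So there are at most $m$ tuples.

In either case there are $O(m^{1+3v})$ choices for the touched cells. At most $4j$ cells are touched, so each choice allows $O(1)$ sets $F$. Therefore
$$|R_x(F')|=O\big(C^tm^{1+12(x+r)}\big),$$
which proves the first assertion.

Finally, let $x=r=0$. No cell is marked, so a balanced set consists of a clique of $J^*$ together with a labelling $\varphi_a:E_a\to\Gamma_a$ at each node. It is isomorphic to $P_\pi$, where $\pi_a$ is the partition of $E_a$ into the fibres of $\varphi_a$.

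Consider the sum of $\prod_{f\in E_a}\varphi_a(f)_f$ over the maps $\varphi_a$ that are constant on the blocks of a given partition. It is a product of character sums, so it vanishes unless the partition has one block. By Möbius inversion in the partition lattice, the sum over the maps whose fibres are *exactly* the blocks of $\pi_a$ is
$$(-1)^{|\pi_a|-1}(|\pi_a|-1)!\,|\Gamma_a|.$$
Multiply over the nodes, use (5), and sum over $\pi$ and over the $N$ cliques in each copy. This gives $R_0(F')=\beta NL\psi_n(F')$, completing the proof of the claim and the lemma. □

*Proof of Lemma* 3.2. For a placement $\iota$, let $\Lambda_\iota$ be the likelihood ratio of the planted distribution with respect to $G_{n,p}$. Let $q=1/\min\{p,1-p\}$. Then $\mathbb E\Lambda_\iota\Lambda_{\iota'}$ is at most $q$ raised to the number of edges common to the two images of $H$.

Since $H$ has bounded out-degree, this is at most $z^V$ for a constant $z\geq 1$, where $V$ is the number of common vertices. For independent placements, $\mathbb E\binom Vi\le\binom mi(m/n)^i$. Hence the likelihood ratio $\Lambda$ of $G(\sigma)$ satisfies
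$$\mathbb E\Lambda^2\le\mathbb Ez^V\le(1+zm/n)^m=1+O(m^2/n).$$
It follows that $\mathbb E|\Lambda-1|=O(m/\sqrt n)$. □

*Proof of Lemma* 3.4. Both variables have the form $\sum_F\psi_n(F)n^{-|F|}B^F$, summed over the graphs on $n-o(n)$ vertices. The coefficients depend only on the isomorphism type. They satisfy $|\psi_n(F)|\le C_1^{1+|F|}$ for a constant $C_1$, and $|\psi_n(\emptyset)|$ is bounded away from zero, by (4) in the case of $Y$.

The second moment is bounded, which gives the upper bound. For the lower bound it suffices to show that every subsequence has a further subsequence converging in distribution to a law with no atom at zero.

Choose the further subsequence so that, for each $t$, the coefficient of a $t$-edge matching tends to a limit $b_t$. At most $n^{2t-1}/(t-2)!$ graphs with $t$ edges are not matchings. By orthogonality and dominated convergence, our variable therefore differs by $o(1)$ in $L^2$ from $\sum_tb_te_t$. Here $e_t$ is the $t$th elementary symmetric polynomial in the variables $B_e/n$.

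The first power sum of these variables tends in distribution to a centred Gaussian $\xi$ of variance $\theta/2$. The second tends to $\theta/2$, and the higher ones tend to zero. By Newton's identities the $e_t$ converge jointly to $h_t(\xi)$, where
$$\sum_th_t(\xi)z^t=\exp(z\xi-\theta z^2/4).$$
Since $\mathbb Ee_t^2\le\theta^t/t!$, the tails of the series are uniformly small. The limiting variable is thus $\Phi(\xi)=\sum_tb_th_t(\xi)$.

Cauchy's estimate on the circle $|z|=2C_1$ shows that this series converges locally uniformly for complex $\xi$, so $\Phi$ is entire. Moreover $\mathbb E\Phi(\xi)=b_0\ne0$. Hence $\Phi$ has only countably many zeros, and $\Pr(\Phi(\xi)=0)=0$. □

*Remarks.* (a) The parity labels are in the spirit of Cai, Fürer, and Immerman [5], whose graphs were used for counting reductions by Curticapean [7]. The use of edge colours and cancellation to enforce equalities goes back to Curticapean and Marx [9].

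(b) The proof applies equally to random subgraphs of $K_{n,n}$, provided that the pattern is bipartite and that placements and isomorphisms respect the two sides. All the counting bounds remain valid, and in Lemma 3.4 the limits $\theta/2$ become $\theta$. For perfect matchings, $\rho_n(F)=n^t/(n)_t$ on $t$-edge matchings and is zero otherwise. The cumulants are those of Proposition 2.3, and we may use $K_{k^2}$ with each edge subdivided once. So, under the clique hypothesis, the permanent of a matrix of independent Bernoulli($p$) entries is also hard on average. □

## 4. Some applications: trees, cycles, and forests.

We use the fact that, for each $d\ge3$, there are 2-connected $d$-regular graphs with arbitrarily large complete minors. Almost all large $d$-regular graphs have both properties [4], [13].

Call a profile *multiplicative* if $\rho(F\sqcup F')=\rho(F)\rho(F')$. Say that it has *bounded degree* if, for some $D$, it vanishes on all graphs with a vertex of degree greater than $D$. Its *star polynomial* is then
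$$\phi(x)=1+\sum_{i\ge1}\rho(K_{1,i})\,x^i/i!.$$

**LEMMA 4.1.** *Let $\rho$ be multiplicative and of bounded degree, and suppose that $\phi$ has a simple complex zero. Then for every $k$ some $k$-pattern has nonzero cumulant.*

*Proof.* Take a graph $P_0=(V,E)$, to be specified later. Subdivide each edge $e$ once, and attach $i_e$ pendant edges to its middle node. Consider the formal power series
$$\Theta(x)=\sum_{(i_e)}\kappa_\rho\big(P^{(i_e)}\big)\prod_e\frac{x^{i_e}}{i_e!},$$
where $P^{(i_e)}$ is the resulting graph. It suffices to show that $\Theta\neq0$.

In a splitting, the two nonpendant edges at a middle node occupy $h\in\{1,2\}$ blocks. Every other block at that node becomes an isolated star. By multiplicativity, summing over these other blocks turns the factor of $\tau$ at the node into
$$\sum_{s\ge0}(-1)^{h+s-1}(h+s-1)!\,\frac{(\phi-1)^s}{s!}=(-1)^{h-1}\phi^{-h}.$$
The remaining pendant edges are attached to the $h$ distinguished vertices, and their number is bounded in any nonzero term. Let $A\subseteq E$ record the middle nodes with $h=2$. Then
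$$\Theta(x)=\sum_{A\subseteq E}(-1)^{|A|}\phi(x)^{-|E|-|A|}N_A(x) \tag{7}$$
for certain polynomials $N_A$.

When $A=E$, the split graph falls apart into stars with further edges attached at their leaves. Let $T(i_1,\dots,i_d)$ be a star with $d$ leaves and $i_h$ further edges at its $h$th leaf, and put
$$\alpha_d(x)=\sum_{i_1,\dots,i_d\ge0}\rho\big(T(i_1,\dots,i_d)\big)\prod_h\frac{x^{i_h}}{i_h!}.$$
Multiplicativity gives $N_E(x)=\prod_{a\in V}c_{\deg a}(x)$, where the $c_d(x)$ are obtained from the $\alpha_d(x)$ by (3).

Let $x_0$ be the simple zero. Then $\alpha_1(x_0)=\phi'(x_0)\neq0$, while $\alpha_d=0$ for $d>D$. The logarithm of a nonconstant polynomial is not a polynomial, so $c_d(x_0)\ne0$ for some $d\ge3$. Now choose $P_0$ to be connected and $d$-regular, with a $K_{k^2}$ minor. By (7), $\phi^{2|E|}\Theta$ is a polynomial whose value at $x_0$ is $\pm c_d(x_0)^{|V|}\neq0$. □

The *path profile* assigns the value $2^c$ to a union of $c$ disjoint paths, and zero to all other graphs. Its star polynomial is $(1+x)^2$, so it needs a separate argument.

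**LEMMA 4.2.** *For the path profile and every $k$, some $k$-pattern has nonzero cumulant.*

*Proof.* Subdivide each edge of $K_{k^2}$ either once or twice. Consider one edge, and fix the splitting at all nodes other than those subdividing it. The profile is unaffected by the lengths of paths. Let $U$ be its value when this edge is left intact, and $V$ its value when the edge is cut once.

With one subdividing node, the sum over its splittings is $U-V$. With two, the sum is $U-2V+2V=U$, since cutting twice creates an isolated edge of weight $2$. The difference between the two sums is $V$.

Take this difference for every edge. The result is a signed sum of cumulants of $k$-patterns, and it equals the term in which every edge is cut. By (3), that term is $\prod_ac_{\deg a}$, taken over the nodes of $K_{k^2}$, where $\sum c_dy^d/d!=2\log(1+y)$. It is nonzero. □

**THEOREM 4.3.** *Under the clique hypothesis, the following are hard on average for every fixed rational $p\in(0,1)$:*

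(i) *the number of copies of $T_n$, for any sequence of $n$-vertex forests $T_n$ of bounded degree without isolated vertices;*

(ii) *the number of Hamilton cycles;*

(iii) *the number of $r$-factors, for fixed $r\ge1$ and even $rn$;*

(iv) *the monomer-dimer partition function, for fixed $\lambda>0$;*

(v) *the number of forests with $\lfloor\eta n\rfloor$ edges, for fixed $0<\eta<\frac12$.*

*Proof.* By Theorem 2.1 it suffices to show that each problem is spread and rich.

(i) Let $D$ bound the degrees, and let $\operatorname{inj}(F,T_n)$ count embeddings of $F$ in $T_n$. Only forests embed. If $F$ has $t$ edges and $c\le t$ components, then $\operatorname{inj}(F,T_n)\le n^cD^t$, and
$$\rho_n(F)=\frac{n^t\operatorname{inj}(F,T_n)}{(n)_{t+c}}\le(\mathrm e^2D)^t.$$
For fixed $F$, only $O(n^{c-1})$ choices of embeddings of the separate components overlap. So every profile is multiplicative, and it clearly has bounded degree.

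Along a suitable subsequence, let $q_d$ be the limiting proportion of vertices of degree $d$. Then $q_0=0$ and $\phi(x)=\sum_dq_d(1+x)^d$. If $q_1>0$, then $-1$ is a simple zero and Lemma 4.1 applies. If $q_1=0$, then $q_2=1$, because the mean degree of a forest is less than two. In that case all but $o(n)$ of the neighbourhoods of any fixed radius are paths. So $\rho$ is the path profile, and Lemma 4.2 applies.

(ii) For a union $F$ of $c$ disjoint paths with $t$ edges in all,
$$\Pr(F\subseteq\mathbf X)=2^c/(n-1)_t.$$
The only other graph with positive probability is a Hamilton cycle, for which the probability is $2/(n-1)!$. The problem is therefore spread, and its profile is the path profile.

(iii) Here $\mathbf X$ is a uniformly random $r$-regular graph. In the configuration model, the probability of containing a given $t$-edge graph $F$ is at most
$$\frac{\prod_v(r)_{\deg v}}{(rn-1)(rn-3)\cdots(rn-2t+1)}\le\Big(\frac{2\mathrm er}{n}\Big)^t.$$
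The configuration is simple with probability bounded away from zero [4], so the problem is spread. For fixed $F$, it is known [20] that $\rho_n(F)\to r^{-t}\prod_v(r)_{\deg v}$. Lemma 2.2 applies with $\alpha_d=(r)_dr^{-d/2}$. The series (3) is then $r\log(1+y/\sqrt r)$, and no $c_d$ vanishes.

(iv) This is Proposition 2.3.

(v) Here $\mathbf X$ is a uniformly random graph with $\lfloor\eta n\rfloor$ edges, conditioned to be acyclic. For $\eta<\frac12$, that event has probability bounded away from zero, and the components of the unconditioned graph have size $O(\log n)$ with probability tending to one [4]. The first fact shows that the problem is spread.

By the second fact, adding a fixed forest or a bounded number of random edges creates a cycle with probability $o(1)$. Conditioning on the presence of a fixed forest therefore changes the probability of acyclicity by $o(1)$. It follows that $\rho(F)=(2\eta)^{|F|}$ if $F$ is acyclic, and $\rho(F)=0$ otherwise.

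Let $P_0=(V,E)$ be a 2-connected cubic graph with a $K_{k^2}$ minor, and obtain $P$ by subdividing each edge once. If a splitting divides a cubic node, then one of its blocks is a single edge, and the corresponding subdivided edge lies on no cycle. The two splittings of its middle node then cancel in (2). So only splittings that keep all the cubic nodes intact survive, and
$$\kappa_\rho(P)=(2\eta)^{|P|}\sum_{A\subseteq E\text{ acyclic}}(-1)^{|E\setminus A|}=\pm(2\eta)^{|P|}\,\mathcal T(P_0;0,1),$$
where $\mathcal T$ is the Tutte polynomial.

The value $\mathcal T(\cdot\,;0,1)$ is positive on bridgeless multigraphs. This follows by deletion and contraction: the value is always nonnegative, contraction creates no bridge, and a loop contributes a factor one. □

The numbers of forests of each size can be read off from $\mathcal T(G;x,1)$. Part (v) therefore has the following consequence.

**COROLLARY 4.4.** *Under the clique hypothesis, and for fixed rational $p\in(0,1)$, no randomised polynomial time algorithm computes the Tutte polynomial of $G_{n,p}$ with probability bounded away from zero.* □

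*Remark.* The problem of counting *all* spanning trees is a useful check. It is spread, and its profile on a forest is the product of the numbers of vertices in the components. Its star series $(1+x)\mathrm e^x$ even has a simple zero, at $-1$. But $\alpha_d(-1)=\mathrm e^{-d}$, so the logarithm in (3) is linear and $c_d(-1)=0$ for all $d\ge2$. The proof of Lemma 4.1 breaks down at its last step, where the degree bound is essential. □

## 5. Miscellaneous remarks and open problems.

(i) We have not proved #P-hardness on average. The reduction makes $2^j$ queries, so it is efficient only for small patterns, and this is why a parameterised hypothesis appears. A polynomial time reduction from a #P-complete problem to any of the problems in Theorem 4.3 would seem to need a different idea.

(ii) Theorem 2.1 shows that the exponent of the running time must grow with the exponent $K$ of the accuracy, but it gives no rate. For matchings, the scheme of [17] shows that linear growth is sufficient. Is it also necessary?

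(iii) Spanning graphs with many short cycles, such as triangle factors and grids, are not spread in our sense. A background edge can close a cycle without costing a power of $n$, and Lemma 3.3 no longer applies. We conjecture that part (i) of Theorem 4.3 nevertheless extends to all graphs of bounded degree without isolated vertices.

(iv) The second moment bounds lose a factor $\exp(O(1/p))$, so they do not reach the sparse graphs treated in § 6 of [17]. Nor do they cover permanents of matrices with entries of mean zero, for which there is no analogue of the normalisation in (1).

## REFERENCES

[1] S. Aaronson and A. Arkhipov, *The computational complexity of linear optics*, Theory Comput., 9 (2013), pp. 143–252.

[2] L. Babai, N. Nisan, and M. Szegedy, *Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs*, J. Comput. System Sci., 45 (1992), pp. 204–232.

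[3] E. Boix-Adserà, M. Brennan, and G. Bresler, *The average-case complexity of counting cliques in Erdős–Rényi hypergraphs*, in Proc. 60th IEEE Symposium on Foundations of Computer Science, 2019; arXiv:1903.08247.

[4] B. Bollobás, *Random Graphs*, 2nd ed., Cambridge University Press, Cambridge, 2001.

[5] J.-Y. Cai, M. Fürer, and N. Immerman, *An optimal lower bound on the number of variables for graph identification*, Combinatorica, 12 (1992), pp. 389–410.

[6] J.-Y. Cai, A. Pavan, and D. Sivakumar, *On the hardness of permanent*, in Proc. 16th Symposium on Theoretical Aspects of Computer Science, 1999.

[7] R. Curticapean, *Count on CFI graphs for #P-hardness*, in Proc. ACM-SIAM Symposium on Discrete Algorithms, 2024.

[8] R. Curticapean, H. Dell, and D. Marx, *Homomorphisms are a good basis for counting small subgraphs*, in Proc. 49th ACM Symposium on Theory of Computing, 2017.

[9] R. Curticapean and D. Marx, *Complexity of counting subgraphs: Only the boundedness of the vertex-cover number counts*, in Proc. 55th IEEE Symposium on Foundations of Computer Science, 2014.

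[10] M. Dalirrooyfard, A. Lincoln, and V. Vassilevska Williams, *New techniques for proving fine-grained average-case hardness*, in Proc. 61st IEEE Symposium on Foundations of Computer Science, 2020.

[11] R. G. Downey and M. R. Fellows, *Parameterized Complexity*, Springer-Verlag, New York, 1999.

[12] U. Feige and C. Lund, *On the hardness of computing the permanent of random matrices*, Comput. Complexity, 6 (1996/97), pp. 101–132.

[13] N. Fountoulakis, D. Kühn, and D. Osthus, *Minors in random regular graphs*, Random Structures Algorithms, 35 (2009), pp. 444–463.

[14] K. Frankston, J. Kahn, B. Narayanan, and J. Park, *Thresholds versus fractional expectation-thresholds*, Ann. of Math., 194 (2021), pp. 475–495.

[15] D. Gamarnik and E. C. Kızıldağ, *Computing the partition function of the Sherrington–Kirkpatrick model is hard on average*, Ann. Appl. Probab., 31 (2021), pp. 1474–1504.

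[16] S. Janson, *The numbers of spanning trees, Hamilton cycles and perfect matchings in a random graph*, Combin. Probab. Comput., 3 (1994), pp. 97–126.

[17] M. Jerrum and A. Sinclair, *Approximating the permanent*, SIAM J. Comput., 18 (1989), pp. 1149–1178.

[18] M. Jerrum, A. Sinclair, and E. Vigoda, *A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries*, J. ACM, 51 (2004), pp. 671–697.

[19] R. J. Lipton, *New directions in testing*, in Distributed Computing and Cryptography, DIMACS Ser. 2, American Mathematical Society, Providence, RI, 1991, pp. 191–202.

[20] B. D. McKay, *Subgraphs of random graphs with specified degrees*, Congr. Numer., 33 (1981), pp. 213–223.

[21] L. G. Valiant, *The complexity of computing the permanent*, Theoret. Comput. Sci., 8 (1979), pp. 189–201.

[22] L. G. Valiant and V. V. Vazirani, *NP is as easy as detecting unique solutions*, Theoret. Comput. Sci., 47 (1986), pp. 85–93.
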